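# How Steep Must a Barrier Cost Be? Safety of Optimal Feedback Policies for Uncertain Strict-Feedback Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

State constraints are often imposed on an optimal policy by adding a barrier to the stage cost. We determine how steep the barrier must be when the policy is computed for the wrong model. We consider globally Lipschitz strict-feedback systems of order $r$, with one unbounded input, quadratic control cost and the constraint $x_1>0$. The uncertainty first enters the $j$th equation, and the barrier grows like $x_1^{-a}$, where $a=0$ denotes the logarithm. Suppose that $a\ge 2r-2$ if $j=1$, or $a>(2r-1)/j-3/2$ if $j\ge2$. Then the certainty equivalence policy never reaches the boundary in finite time, for any bounded parameter and estimate signals. In every other case there is a linear system with convex cost that reaches the boundary, from an open set of states, under an arbitrarily small constant parameter error. In particular, the logarithmic barrier guarantees safety only for $r=1$. For matched uncertainty, the direct and composite learning laws of Lopez and Slotine do not lower the threshold.

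## 1 Introduction

An optimal policy is rarely run on the system it was computed for. Lopez and Slotine (2022) address this by computing a policy $\pi^*_\theta$ for each value of an unknown parameter, and running $\pi^*_{\hat\theta}$ with an estimate $\hat\theta$ learned online. To handle a state constraint, their Section 3.4 adds to the stage cost any smooth barrier that diverges at the boundary. They also ask how the choice of stage cost affects robustness. Together these suggest a question: *which barriers still enforce the constraint while the estimate is wrong?*

With an exact model, barrier costs are well understood. They go back to Lasdon et al. (1967), and Malisani et al. (2016) and Malisani (2023) give conditions under which optimal trajectories stay in the interior. They are also standard in predictive control (Wills and Heath, 2004). Optimal policies have robustness margins in the input channel (Kalman, 1964; Glad, 1984), and Lin et al. (2026) quantify their loss of performance under model error. These robustness results concern stability and cost.

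Safety under model error is usually obtained by changing the design. Robust funnel MPC adds a model-free feedback to a barrier-type optimal controller of relative degree one (Berger et al., 2023). Shangguan et al. (2026) use a safeguarding term for disturbed systems of higher relative degree, and Satharasi et al. (2026) combine barrier states with adaptation. Closest to our question, Abhijeet and Chakravorty (2026) study the local feedback of barrier-based trajectory optimization under execution errors. We know of no earlier characterization of the barriers for which the unmodified optimal policy is robustly safe.

**Contributions.** Call a barrier of order $a\geq 0$ *steep* if

$$
j=1\ \text{ and }\ a\ge 2r-2,\qquad\text{or}\qquad j\ge2\ \text{ and }\ a>\frac{2r-1}{j}-\frac32. \tag{S}
$$

Theorem 1 shows that a steep barrier keeps the state off the boundary for every bounded estimate signal. Theorem 2 gives a counterexample for every other triple $(r,j,a)$, including the endpoints. One of these is a double integrator with a logarithmic barrier. Theorem 3 shows that the counterexamples survive direct and composite learning, with any fixed gains, when $j=r$, and when $j=1$ and $a<1$.

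**Scope.** We treat one half-space constraint on the first state of a globally Lipschitz strict-feedback system, without input bounds. Safety means that the state stays in a compact subset of the open half-space on every bounded time interval. Convergence to the goal is not studied.

**Notation.** We write $\langle x\rangle=1+|x|$ and $u^\pm=\max(\pm u,0)$. The unit vectors are $e_i$, and $S$ is the shift matrix, $Sx=(x_2,\dots,x_r,0)$. Positive constants $c,C$ may change between lines, and $\asymp$ means equality up to such constants.

## 2 Optimal Control with Barrier Costs

Consider the system

$$
\dot x_i=x_{i+1}+f_i(x_1,\dots,x_i)-\Delta_i(x_1,\dots,x_i)^\top\theta,\qquad i=1,\dots,r,\qquad x_{r+1}=u\in\mathbb R, \tag{1}
$$

abbreviated $\dot x=F_\theta(x,u)$. Put $y=x_1$ and $\mathcal C=\{y>0\}$. The optimal value function is

$$
V^*_\theta(x)=\min_u\int_0^\infty\Big[\tfrac12u^2+q(x)+\sigma(y)\Big]ds, \tag{2}
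$$

where the minimum is over controls that keep the state in $\mathcal C$.

**Assumption 1.** The functions $f_i,\Delta_i$ are $C^1$ with bounded derivatives, and $\Delta_i=0$ for $i<j$, where $1\le j\le r$. The parameter lies in a compact set $\Theta$. There is a goal state $x_d$, with first coordinate $1$, such that $F_\theta(x_d,0)=0$ for all $\theta\in\Theta$.

**Assumption 2.** The cost $q\ge0$ is $C^1$, with $q(x_d)=0$ and $|\nabla q|\le C\langle x\rangle$. The barrier $\sigma$ is $C^1$ and nonincreasing on $(0,\infty)$ and vanishes on $[1,\infty)$. It has *order* $a\ge0$, meaning that $|\sigma'(y)|\asymp y^{-a-1}$ as $y\to0$.

**Assumption 3.** The minimum in (2) is finite and attained for all $x\in\mathcal C$ and $\theta\in\Theta$.

We call a minimizer $(\bar x,\bar u)$ a *plan*, and write $\mu=|\sigma'(\bar y)|$ for its barrier force. Tails of plans are plans. The linearization of (1) is controllable on every interval, so the Lagrange multiplier rule gives a costate with

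$$
\bar u=-\lambda_r,\qquad -\dot\lambda=\Big(\frac{\partial F_\theta}{\partial x}\Big)^{\!\top}\lambda+\nabla q-\mu e_1. \tag{3}
$$

In particular $\bar u$ is continuous. We set $\pi^*_\theta(x)=\bar u(0)$, choosing any plan if there are several. Differentiability of $V^*_\theta$ is not required.

A *closed-loop solution* is a locally absolutely continuous $x:[0,t^*)\to\mathcal C$ that satisfies, almost everywhere,

$$
\dot x=F_{\theta(t)}\big(x,\pi^*_{\hat\theta(t)}(x)\big)+w(t).
$$

Here $\theta(t),\hat\theta(t)\in\Theta$ are measurable, and $w$ is bounded and measurable with $w_i=0$ for $i<j$. The estimate may come from any learning law and may vary arbitrarily fast.

## 3 Theory

### 3.1 Preliminaries

A *chain matrix* is $A(t)=S+N(t)$, with $N$ lower triangular, measurable and bounded. The linearization of (1) has a chain matrix. By the mean value theorem, so does the equation for the difference of two solutions. The next two lemmas are proved in the Appendix.

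**Lemma 1.** For $|t-s|\le1$, the transition matrix of a chain matrix satisfies

$$
\Phi_{ik}(t,s)=\frac{(t-s)^{k-i}}{(k-i)!}\big(1+O(|t-s|)\big)\quad(k\ge i),\qquad \Phi_{ik}(t,s)=O(|t-s|)\quad(k<i).
$$

**Lemma 2.** Let $\phi\in C^r[0,1]$, put $\xi^0=(\phi,\dots,\phi^{(r-1)})$, and suppose $\xi^0(1)=0$. Consider $\dot\xi=S\xi+n(s,\xi)+e_rv$, where $n(s,0)=0$ and $n_i$ is an $\epsilon$-Lipschitz function of $\xi_1,\dots,\xi_i$. If $\epsilon$ is small and $|\xi(0)-\xi^0(0)|\le\epsilon$, then some control $v=\phi^{(r)}+O(\epsilon)$ gives

$$
\xi(1)=0,\qquad \xi_1=\phi+O\big(\epsilon(1-s)^r\big).
$$

If $\xi(0)=\xi^0(0)=e_r$, then also $\xi_1=\phi+O(\epsilon s^r)$.

On an interval of length $T$, we measure time in units of $T$ and the $i$th state in units proportional to $T^{-i}$. Lemma 2 then applies with $\epsilon=O(T)$.

We first bound the energy of a plan by its initial portion. The argument is modelled on Caccioppoli's inequality in the calculus of variations.

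**Lemma 3.** For small $h>0$, every plan from $x$ satisfies

$$
\|\bar u\|_{L^2(0,\infty)}\le C\sqrt h\,\Big(\sup_{[0,h]}|\bar u|+h^{-r-1}\langle x\rangle\Big),
$$

with $C$ independent of $h$, $x$ and $\theta$.

*Proof.* Let $U$ be the quantity in parentheses. We build a competing trajectory $\tilde x$. On $[0,h]$, apply the constant control $U\ge\bar u$. Lemma 1 gives $\tilde y\ge\bar y$ there, so the barrier cost is at most that of the plan. It also gives

$$
\tilde x_i(h)-x_{d,i}=Uh^{r-i+1}\Big(\frac1{(r-i+1)!}+O(h)\Big).
$$

Fix a smooth $\phi$, positive on $[0,1)$, that equals $(1+s)^r/r!$ near $0$ and $(1-s)^r$ near $1$. Apply Lemma 2 on $[h,2h]$ to $\xi_i=(\tilde x_i-x_{d,i})/(Uh^{r-i+1})$. It steers $\tilde x$ to $x_d$ with control $O(U)$ and with $\tilde y\ge1$, hence at no barrier cost. The competitor then rests at $x_d$ at no cost. Its control and state costs total $O(hU^2)$, and optimality of the plan gives the claim. ∎

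The next proposition is the main tool. Up to terms of linear growth, the policy pushes at least in proportion to the barrier force it anticipates, and a plan pushes hardest at its start.

**Proposition 4.** For each $\epsilon>0$ there are $h,c,C>0$ such that every plan from $x$ satisfies

$$
\bar u(0)\ge c\int_0^hs^{r-1}\mu(s)\,ds-C\langle x\rangle, \tag{4}
$$

$$
|\bar u(s)|\le(1+\epsilon)\,\bar u(0)^++C\langle x\rangle\qquad(0\le s\le h). \tag{5}
$$

Moreover, for every sufficiently small $T>0$,

$$
|\bar u(0)|\le C_T\Big(\int_0^T\mu\,ds+\langle x\rangle\Big). \tag{6}
$$

*Proof.* Let $0\le t\le h\le T/2$. Apply Lemma 2, with $\phi=s^{r-1}(1-s)^r/(r-1)!$, to the linearization along the plan on $[t,T]$. This gives a variation $(\xi,v)$, bounded by $C_T$, with $\xi(t)=e_r$, $\xi(T)=0$ and

$$
\xi_1(s)=(1+O(T))\,\phi_t(s),\qquad \phi_t(s)=\frac{(s-t)^{r-1}}{(r-1)!}\Big(\frac{T-s}{T-t}\Big)^r .
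$$

Integrating the derivative of $\lambda^\top\xi$ and using (3),

$$
\bar u(t)=\int_t^T\mu\,\xi_1\,ds-\int_t^T\big(\bar u\,v+\nabla q^\top\xi\big)ds .
$$

By Gronwall's inequality, the last integral has modulus at most $C_T(\|\bar u\|_{L^2}+\langle x\rangle)$. By Lemma 3, this is at most $C_T\sqrt h\,U+C_{T,h}\langle x\rangle$, where now $U=\sup_{[0,h]}|\bar u|$.

Put $M=\int_0^T\phi_0\,\mu\,ds$, and note that $0\le\phi_t\le(1-h/T)^{-r}\phi_0$. Given $\delta>0$, take any sufficiently small $T$, and then $h$ sufficiently small. We obtain

$$
U\le(1+\delta)M+\delta U+C\langle x\rangle,\qquad \bar u(0)\ge(1-\delta)M-\delta U-C\langle x\rangle .
$$

For small $\delta$, these two inequalities imply (4), (5) and (6). ∎

**Lemma 5.** Let $a\ge0$ be arbitrary, and let $x$ be a closed-loop solution with $t^*<\infty$. Put $m(\tau)=u(t^*-\tau)^+$. For small $\tau_1$ and $0<\tau\le\tau_1$,

$$
-C+c\int_\tau^{\tau_1}(s-\tau)^{r-i}m(s)\,ds\ \le\ x_i(t^*-\tau)\ \le\ C+C\int_\tau^{\tau_1}s^{r-i}m(s)\,ds, \tag{7}
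$$

with constants that may depend on the solution. Either $x$ stays in a compact subset of $\mathcal C$, or $y(t^*-\tau)\le C\tau$.

*Proof.* By (4), $u^-\le C\langle x\rangle$. This holds along the solution, and also along every plan by applying (4) to its tails. Absorb $u^-$ into the last row of the drift. Both kinds of trajectory then satisfy

$$
\dot x=A(t)x+O(1)+e_ru^+ \tag{8}
$$

with a chain matrix $A$. Lemma 1 gives (7).

All coordinates are therefore bounded below, and $\dot y\ge-C(1+y)$. Hence $y$ has a limit in $[0,\infty]$ at $t^*$. If the limit is $0$, then $y(t^*-\tau)\le C\tau$.

Otherwise $y\ge y_0>0$ on $[0,t^*)$. By (8), each plan from $x(t)$ has $\bar y(s)\ge(1-Cs)y(t)-Cs\ge y_0/2$ on an interval $[0,T]$ independent of $t$. Now (6) gives $|u|\le C\langle x\rangle$, so $x$ is bounded by Gronwall's inequality. ∎

### 3.2 Steep Barriers

**Theorem 1.** *Under Assumptions 1–3 and (S), every closed-loop solution defined on a bounded interval $[0,t^*)$ stays in a compact subset of $\mathcal C$.*

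*Proof.* Suppose not. By Lemma 5, $y(t^*-\tau)\le C\tau$. Below, $x$ denotes the state at time $t^*-\tau$, and $(\bar x,\bar u)$ is the plan made at that time. We may shrink $\tau_1$ as needed.

*Case $r=1$.* If $m(\tau)\le K$, then (5) gives $\bar y(s)\le y+C_Ks$ for small $s$. The integral in (4) then diverges as $y\to0$. Hence $m(\tau)\to\infty$, so $\dot y>0$ near $t^*$, which is a contradiction.

*Case $j=1$, $r\ge2$.* We have $\int_0^{\tau_1}s^{r-2}m\,ds<\infty$, since otherwise (7) gives $x_2\to\infty$ and $\dot y\to\infty$. Hence $m(\tau)=o(\tau^{1-r})$ along a sequence $\tau\to0$. Also $|x_i|\le C\tau^{2-i}$ for every $i$, by (7) and the bound on $y$.

Along this sequence, (5) and Lemma 1 give $\bar y\le C\tau$ on $[0,\tau]$. Then (4) yields

$$
c\,\tau^{r-a-1}\le m(\tau)+C\langle x\rangle=o(\tau^{1-r}).
$$

This contradicts $a\ge2r-2$.

*Case $j\ge2$.* By (S), we can choose $\delta\in(0,1)$ and then $\epsilon>0$ with

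$$
(j-\delta)(a+2)>2r-1+\frac j2,\qquad \beta:=\frac{r(1-\epsilon)}{(1+\epsilon)^2}>j-\delta. \tag{9}
$$

Let $G(\tau)=\int_0^\tau s^{r-1}m(s)\,ds$. It is finite by (7) with $i=1$.

We show that $G=O(\tau^\omega)$ for $\omega=-\delta,\,1-\delta,\dots,\,j-\delta$ in turn. The first value is trivial. Suppose the bound holds for one of these $\omega$. Summing (7) over dyadic intervals gives

$$
|x_i|\le C(1+\tau^{\omega+1-i}). \tag{10}
$$

Compare the plan with the true trajectory over the remaining time $\tau$. Their difference starts at zero and obeys a chain equation, forced by the difference of the controls and by the model error along the true trajectory. Count $w$ and $u^-$ as part of this error. Its $i$th component vanishes for $i<j$. For $i\ge j$ it is $O(1+s^{\omega+1-i})$ at time $t^*-s$, by (10).

Since the true output ends at zero, Lemma 1 and (5) give

$$
0<\bar y(\tau)\le\frac{(1+\epsilon)^2}{r!}\,\tau^rm(\tau)-\frac{1-\epsilon}{(r-1)!}\,G(\tau)+C(\tau^j+\tau^{\omega+1}). \tag{11}
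$$

If $\omega+1\le j-\delta$, this implies $\tau G'\ge\beta G-C\tau^{\omega+1}$ almost everywhere. Integrating $(\tau^{-\beta}G)'$ from $\tau$ to $\tau_1$ gives $G=O(\tau^{\omega+1})$, because $\beta>\omega+1$. This completes the induction.

Now set $\omega=j-\delta$. Since $G=O(\tau^\omega)$, there is a sequence $\tau\to0$ with $m(\tau)\le C\tau^{\omega-r}$. Along it, (11) gives $\bar y(\tau)\le C\tau^\omega$. By (5) and Lemma 1, the plan satisfies the bounds (10) throughout $[0,2\tau]$, including $\bar x_{r+1}=\bar u$. Therefore

$$
|\ddot{\bar y}|\le C(1+|\bar x_1|+|\bar x_2|+|\bar x_3|)\le C\tau^{-\delta}\qquad\text{on }[0,2\tau].
$$

Since $\bar y>0$, for $0\le s\le\tau^{j/2}$ we get

$$
\bar y(\tau+s)\le\bar y(\tau+s)+\bar y(\tau-s)\le2\bar y(\tau)+C\tau^{-\delta}s^2\le C\tau^\omega .
$$

Inserting this in (4) gives

$$
c\,\tau^{\,r-1+j/2-\omega(a+1)}\le m(\tau)+C\langle x\rangle\le C\tau^{\omega-r}.
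$$

As $\tau\to0$, this contradicts (9). ∎

The exponents have a simple reading. Over the remaining time $\tau$, the model error displaces the output by $\tau^j$, and cancelling this takes a control of size $\tau^{j-r}$. A plan passing at distance $\tau^j$ from the boundary generates a control of size $\tau^{r-1}\tau^{-j(a+1)}$ times the duration of the pass. That duration is $\tau$ for a head-on approach, and only $\tau^{j/2}$ for a grazing one. The two branches of (S) correspond to these two kinds of approach.

### 3.3 Shallow Barriers

For $r=1$, every order $a\ge0$ is steep. For $r\ge2$, consider

$$
\dot x_i=x_{i+1}\ \ (i\ne j),\qquad \dot x_j=x_{j+1}-\theta(1-y),\qquad q=\frac12\sum_{i=1}^rc_i\,(x-e_1)_i^2, \tag{12}
$$

where the weights are defined by $\prod_{i=1}^r(s+i^2)=s^r+\sum_ic_is^{i-1}$. Let $\sigma$ be any convex $C^2$ barrier of order $a$. One example has $\sigma'(y)=-y^{-a-1}((1-y)^+)^2$.

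Without the barrier, this is a linear-quadratic problem with value $V^0_\theta$ and feedback $-K_\theta(x-e_1)$. At $\theta=0$, the return-difference identity (Kalman, 1964) places its poles at $-1,\dots,-r$. Choose $\Theta=[-\theta_0,\theta_0]$, with $0<\theta_0\le1$ so small that the poles remain real and within $1/4$ of these values.

Put $u=-K_\theta(x-e_1)+v$. Then $y=P_\theta+k_\theta*v$, where $P_\theta(s)$ is the response from $x$ with $v=0$. The kernel $k_\theta$ is a convolution of $r$ real exponentials, so $0<k_\theta(s)\le Cs^{r-1}e^{-s/2}$ for $s>0$. Completing the square,

$$
V^*_\theta=V^0_\theta+W_\theta,\qquad W_\theta=\min_v\int_0^\infty\Big[\tfrac12v^2+\sigma(y)\Big]ds .
$$

**Lemma 6.** Problem (12) satisfies Assumption 3 and has unique plans. Its value function is $C^2$ and its policy is $C^1$ in $(x,\theta)$. Moreover,

$$
\bar v(t)=\int_t^\infty k_\theta(s-t)\mu(s)\,ds\ge0,\qquad \nabla_xW_\theta=-\int_0^\infty\nabla_xP_\theta\;\mu\,ds. \tag{13}
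$$

In particular $\bar y\ge P_\theta$, and $\mu\le|\sigma'(P_\theta)|$ wherever $P_\theta>0$.

*Proof.* Minimize first over $y\ge0$, with $\sigma(0)=\infty$. A large multiple of $\mathbf 1_{[0,1]}$ has finite cost. The functional is strictly convex, coercive and lower semicontinuous on $L^2$, so it has a unique minimizer.

Perturb the minimizer in the direction $\mathbf 1_{[0,1]}$. Fatou's lemma gives $\int(k_\theta*\mathbf 1_{[0,1]})\,\mu\le\int_0^1\bar v<\infty$. Since $\bar y$ is locally Lipschitz, a zero of $\bar y$ would make the left side infinite. As $\bar y\to1$, it follows that $\inf\bar y>0$.

Near the minimizer the functional is therefore $C^2$ in $(v,x,\theta)$, and its Hessian in $v$ is at least the identity. The implicit function theorem gives the stated regularity. The first-order condition and the envelope formula give (13). ∎

**Theorem 2.** *Suppose (S) fails. Consider (12) with any convex $C^2$ barrier of order $a$ and any $\theta\in(0,\theta_0]$. From a nonempty open subset of $\mathcal C$, the solution of $\dot x=F_\theta(x,\pi^*_0(x))$ reaches $y=0$ in finite time. If $j=1$, it arrives with $\dot y\le-\theta/4$.*

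*Proof.* Constants may depend on $\theta$. Define $z=L(x-e_1)$, where row $i$ of $L$ lists the coefficients of $\prod_{l<i}(s+l)$ in increasing degree. Thus $L$ is unit lower triangular with nonnegative entries, $z_1=y-1$, and $z_2=x_2+y-1$. The closed loop is

$$
\dot z_i=-iz_i+z_{i+1}-\theta(1-y)L_{ij},\qquad z_{r+1}=v:=\bar v(0)\ge0. \tag{14}
$$

With $\zeta=1-e^{-s}\in[0,1)$, direct computation gives

$$
P_0=(1-\zeta)\,Q(\zeta),\qquad Q(\zeta)=\frac1{1-\zeta}+\sum_{i=1}^rz_i\frac{\zeta^{i-1}}{(i-1)!},\qquad k_0\,ds=\frac{\zeta^{r-1}}{(r-1)!}\,d\zeta .
$$

In each case below, we show that the solution exists only for a time that tends to zero with a parameter $\delta$. By Lemma 5, it then ends at $y=0$.

*Case A: $j=1$ and $a<2r-2$.* Consider the region

$$
0<y<\tfrac14,\qquad \tfrac\theta8<1+z_2<\tfrac\theta2,\qquad z_i>0\ \ (3\le i\le r).
$$

There $\dot y\le-\theta/4$, and

$$
P_0\ge\zeta^2+(1-\zeta)\big(y+\theta\zeta/8\big)\ge c(y+\zeta). \tag{15}
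$$

Choose $b$ with $\max(0,a+1-r)<b<r-1$. Lemma 6 gives $v\le Cy^{-b}$ in the region.

Start with $y<\delta$, $\theta/4<1+z_2<\theta/3$, and $1<z_i<2$ for $3\le i\le r$. While the solution is in the region, $t\le4\delta/\theta$ and $y(s)\ge\theta(t-s)/4$ for $s\le t$. By (14),

$$
|z_2(t)-z_2(0)|\le Ct+C\int_0^t(t-s)^{r-2-b}\,ds,\qquad \dot z_i\ge-iz_i-C\ \ (i\ge3).
$$

For small $\delta$, the solution therefore stays in the region as long as it exists. It ends by time $4\delta/\theta$.

*Case B: $j\ge2$, $r\ge3$ and $a\le(2r-1)/j-3/2$.* Put $\kappa=\theta/(8\,j!)$, let $B\ge36$ be large, and consider the region

$$
0<y<\tfrac12,\qquad -1<1+z_2<0,\qquad z_3>B,\qquad z_i>0\ \ (4\le i\le r).
$$

There $Q-\kappa\zeta^j$ has second derivative at least $B$ and slope $1+z_2$ at zero. It has a unique minimizer $\zeta_0\in(0,1/B)$, and its minimum value $D(x)$ is $C^1$ in $x$. We claim that $\dot D<0$ wherever $D=0$.

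At such a state, $Q\ge\kappa\zeta^j+\frac B2(\zeta-\zeta_0)^2$. Also $P_0\ge Q/2$ for $\zeta\le3B^{-1/2}$, and $P_0\ge1$ for larger $\zeta$. Apply Lemma 6 and split the integral at $|\zeta-\zeta_0|=\zeta_0/2$:

$$
v\le C\int_0^1\frac{\zeta^{r-1}\,d\zeta}{\big[\kappa\zeta^j+B(\zeta-\zeta_0)^2\big]^{a+1}}
\le\frac{C}{\sqrt B}\,\zeta_0^{\,r-1-j(a+1/2)}+\frac CB\int_0^1\max(\zeta,\zeta_0)^{r-2a-3}\,d\zeta .
$$

The bound on $a$ gives

$$
r-1-j\big(a+\tfrac12\big)\ge j-r,\qquad r-2a-2\ge j-r+\frac{(j-2)(2r-1-j)}{j}.
$$

The last fraction is nonnegative, and positive if $j=r$. Hence

$$
v\le CB^{-1/2}\zeta_0^{\,j-r}, \tag{16}
$$

with $C$ independent of $B$.

By (14),

$$
\partial_tQ\le(1-\zeta)Q'-Q+\frac{\zeta^{r-1}}{(r-1)!}\,z_{r+1}-\frac\theta2\,\frac{\zeta^{j-1}}{(j-1)!}.
$$

At $\zeta_0$ we have $Q>0$ and $Q'=j\kappa\zeta_0^{j-1}$. For large $B$, therefore,

$$
\dot D\le\zeta_0^{\,j-1}\Big(\frac C{\sqrt B}-\frac{3\theta}{8(j-1)!}\Big)<0,
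$$

which proves the claim.

Start with $-\delta<1+z_2<0$, $2B<z_3<3B$, $1<z_i<2$ for $4\le i\le r$, and $D<0$. This set is open. It is nonempty because $D-y$ is negative and depends only on $z_2,\dots,z_r$.

In the region, $\dot y<0$, $\dot z_2\ge B$, and $\dot z_i\ge-iz_i-C$ for $i\ge3$. For small $\delta$, the only possible exit inside $\mathcal C$ is thus through $1+z_2=0$. There $D=y>0$, which the claim excludes. The solution therefore ends by time $\delta/B$.

*Case C: $r=j=2$ and $a=0$.* For later use, we allow the policy to use any estimate with $|\hat\theta|\le\theta/2$. The model is

$$
\ddot y=b_0+v,\qquad b_0=l_1(1-y)-l_2x_2,
$$

with $(l_1,l_2)$ near $(2,3)$. Write $k$ for its kernel, and let $g=\dot k+l_2k=\partial P_{\hat\theta}/\partial y$. Then $g$ decreases from $1$ to $0$ and is comparable to a decaying exponential, and $k\asymp\min(s,1)\,g$.

Put $\nu=\int_0^\infty g\mu\,ds\ge0$. By (13), $\nabla_xW=-(\nu,v)$. The Hamilton–Jacobi–Bellman (HJB) equation for $W$ becomes

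$$
(b_0+v)^2=2\sigma(y)-2\nu x_2+b_0^2. \tag{17}
$$

Define

$$
\Lambda=\sqrt{2\sigma(y)}\asymp\sqrt{\log(1/y)},\qquad H=\frac{x_2^2}{2y}-\Lambda+\frac\theta4 .
$$

We claim that $b_0+v\le\Lambda+o(1)$ as $y\to0$ on the curve $H=0$, $x_2<0$.

Consider the plan from a point of this curve, with $\Lambda$ and $\nu$ fixed at their initial values. By (17), $\ddot{\bar y}\ge\Lambda$ until the plan comes to rest. This happens at a time $s_0\le|x_2|/\Lambda$ and a height

$$
d\ge y-\frac{x_2^2}{2\Lambda}=\frac{\theta y}{4\Lambda}.
$$

For $s\le s_0$ we have $\bar y\ge d+\Lambda(s-s_0)^2/2$. Since $\sigma(d)-\sigma(y)=O(\log\Lambda)$, equation (17) gives $\bar v(s_0)=\Lambda+O(1)$.

By (13) and $\dot k\le g$, we have $\dot{\bar v}\ge-C\nu$ on $[0,1]$. Put $h=c\Lambda/\nu$ with $c$ small, let $N$ be a large constant, and suppose first that $Nh\le1/2$. Then $\bar v\ge\Lambda/2$ on $[s_0,s_0+h]$. Since $\bar v\geq0$ afterwards,

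$$
\bar y(s_0+s)\ge d+c\Lambda s^2/N\qquad(0\le s\le Nh).
$$

Split the integral defining $\nu$ at $s_0+Nh$. Using $\mu\le C/\bar y$ on the first part and $g(s)\le Ck(s-s_0)/(Nh)$ on the second,

$$
\nu\le C\sqrt{\frac N{d\Lambda}}+\frac{C\,\bar v(s_0)}{Nh}\le C\sqrt{\frac Ny}+\frac{C\nu}N .
$$

Fixing $N$ large gives $\nu\le Cy^{-1/2}$. If instead $Nh>1/2$, then $\nu\le C\Lambda$ and the same bound holds. Thus $\nu|x_2|\le C\sqrt\Lambda$, and (17) proves the claim.

The true acceleration is $\dot x_2=b_0+v-(\theta-\hat\theta)(1-y)$, and $y\Lambda'(y)\to0$. On the curve, for small $y$,

$$
\dot H=\frac{|x_2|}y\Big[\frac{x_2^2}{2y}-\dot x_2+y\Lambda'\Big]\ge\frac{|x_2|}y\Big[\frac\theta4-o(1)\Big]>0.
$$

So the open set $\{0<y<\delta,\ x_2<0,\ H>0\}$ is invariant for small $\delta$. In it $\dot y\le-\sqrt y$, so the solution ends by time $2\sqrt\delta$. ∎

One might expect robust safety to hold exactly when reaching the boundary has infinite cost. The two theorems show that both implications are false. For $j=1$ and $1\le a<2r-2$, every trajectory of the model that reaches the boundary has infinite cost, yet the policy can be unsafe. For $j=r\ge2$ and $1/2-1/r<a<1/2$, a quadratic touch of the boundary has finite barrier cost, yet the policy is safe.

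### 3.4 Direct and Composite Learning

For (12), the learning laws of Lopez and Slotine (2022) are

$$
\begin{aligned}
\dot{\hat\theta}&=-\frac{1}{\psi''(\hat\theta)}\Big[\gamma\,\upsilon(\rho)(1-y)\,\partial_{x_j}V^*_{\hat\theta}+\alpha(1-y)^2(\hat\theta-\theta)\Big],\\
\frac d{dt}\log\upsilon(\rho)&=-\frac{\partial_\theta V^*_{\hat\theta}}{V^*_{\hat\theta}+\eta}\,\dot{\hat\theta}.
\end{aligned} \tag{18}
$$

Here $\gamma,\eta>0$, the function $\psi$ is $C^2$ with $\psi''>0$, and $\upsilon$ is $C^1$ with $\upsilon,\upsilon'>0$. Direct learning has $\alpha=0$. Composite learning has $\alpha>0$, and obtains the extra term from a state predictor.

**Theorem 3.** *In the setting of Theorem 2, suppose that either $j=r$, or $j=1$ and $a<1$. Fix any law (18) and any $\rho(0)$, and let $\hat\theta(0)=0$. From a nonempty open set of initial states, the adaptive closed loop with $u=\pi^*_{\hat\theta}(x)$ reaches $y=0$ in finite time.*

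*Proof.* We first check that the three constructions tolerate a small estimate. Suppose $|x|\le R$ and $|\hat\theta|\le\epsilon$. The linear-quadratic closed-loop matrices for $\hat\theta$ and for $0$ differ by $O(\epsilon)$, and only in rows $j$ and $r$. Hence

$$
|P_{\hat\theta}-P_0|\le C_R\,\epsilon\,\zeta^j,\qquad |z_{r+1}-v|\le C_R\,\epsilon .
$$

In Case A, the bound $P_{\hat\theta}\ge c(y+\zeta)$ persists for small $\epsilon$. In Case B with $j=r$, at $D=0$ we get $P_{\hat\theta}\ge Q/4$ for $\zeta\le3B^{-1/2}$, and $P_{\hat\theta}\ge1-C_R\epsilon$ beyond. So (16) becomes $z_{r+1}\le CB^{-1/2}+C_R\epsilon$, which suffices. Case C already allows a small estimate.

We choose $B$, then $R$, then $\epsilon$, and finally $\delta$. The radius $R$ exceeds by $1$ a bound on the initial states, and all constants below are independent of $\delta$.

Consider the maximal interval on which $|x|<R$, $|\hat\theta|<\epsilon$ and $|\rho-\rho(0)|<1$. By the constructions, its length tends to zero with $\delta$. It is enough to show that on this interval

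$$
|\partial_\theta V^*_{\hat\theta}|\le C,\qquad \int\big(|u|+|\partial_{x_j}V^*_{\hat\theta}|\big)\,dt\to0\quad\text{as }\delta\to0. \tag{19}
$$

Indeed, the total variations of $x$, $\hat\theta$ and $\log\upsilon(\rho)$ then tend to zero. None of the three bounds is reached, so the solution ends at $y=0$.

Differentiating the HJB equation in $\theta$ and integrating along a plan gives

$$
\partial_\theta V^*_\theta(x)=-\int_0^\infty(1-\bar y)\,\partial_{x_j}V^*_\theta(\bar x)\,ds. \tag{20}
$$

*Suppose $j=1$ and $a<1$.* We have $|1-P_{\hat\theta}|\le Ce^{-s/2}$ and $\sigma'(1)=0$. Together with the lower bound on $P_{\hat\theta}$, these give

$$
\mu\le C(y+\zeta)^{-a-1}e^{-s/2},\qquad W\le\int_0^\infty\sigma(P_{\hat\theta})\,ds\le C.
$$

By (13), $\bar v$, $\bar y$ and $u$ are bounded, and $|\nabla_xW(\bar x(s))|\le C\int_s^\infty\mu$. Since $\int s\mu\,ds\le C$, equation (20) gives the first part of (19).

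For $a<a'<1$, (13) also gives $|\partial_{x_1}V^*|\le Cy^{-a'}$. As $\dot y\le-\theta/4$, the integral in (19) is $O(\delta^{1-a'})$.

*Suppose $j=r$.* The initial states can be chosen with $V^*_0\le V_0$, where $V_0$ is independent of $\delta$:

- In Case B, the control $v=0$ has bounded cost from states with $D=0$. This is because $Q\ge\frac B2(\zeta-\zeta_0)^2$ and $a<1/2$.
- In Case C, start on $H=0$ and apply $v=\Lambda$ until rest, at cost $O(\Lambda|x_2|)=o(1)$. Then apply $v=0$, at cost at most $\int\sigma(1-g)\,ds<\infty$.

By continuity, the bound extends to nearby states with $D<0$ or $H>0$, respectively.

Here $\partial_{x_r}V^*=-u$, so (20) gives $|\partial_\theta V^*|\le CV^*$. Also $|\dot{\hat\theta}|\le C(1+|u|)$. As long as $V^*\le V_0+1$,

$$
\frac d{dt}V^*_{\hat\theta}(x)\le-\tfrac12u^2+C(1+|u|)\le-\tfrac14u^2+C.
$$

For small $\delta$, the bound on $V^*$ therefore persists and $\int u^2\,dt\le C$. The Cauchy–Schwarz inequality gives (19). ∎

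These examples have the smooth value functions and policies that Lopez and Slotine require. Divergence of the barrier alone is therefore not enough for their treatment of state constraints. Within Assumptions 1–3, condition (S) makes the scheme safe for as long as the estimate is defined and stays in $\Theta$. For matched uncertainty with $r\ge2$, the condition reads $a>1/2-1/r$, and it is exact both with and without these learning laws.

## 4 Example: Mountain Car

Consider $\ddot p=0.1u-\theta\cos3p$, with a wall at $p=-1.2$ and the goal at the summit $p=\pi/6$. Replace the three-valued input by an unbounded one, and use a cost satisfying Assumptions 2 and 3. After an affine change of variables, this is (1) with $r=j=2$.

By Theorem 1, every power barrier, however weak, keeps the car off the wall for all bounded slopes and slope estimates. If the position equation also has a bounded unknown drift, then $j=1$, and the theorem asks for at least an inverse-square barrier. Table 1 shows how the requirement grows with the order.

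**Table 1: Barrier orders that guarantee safety.**

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $r=1$ | $a\ge0$ | | | |
| $r=2$ | $a\ge2$ | $a>0$ | | |
| $r=3$ | $a\ge4$ | $a>1$ | $a>1/6$ | |
| $r=4$ | $a\ge6$ | $a>2$ | $a>5/6$ | $a>1/4$ |

## 5 Discussion

For the systems considered, whether a barrier cost guarantees robust safety is decided by three numbers: its order, the relative degree of the input, and the relative degree of the uncertainty. A steep barrier can be chosen without knowing the size of the model error or the learning law.

The results have limits. Theorem 1 gives no distance from the boundary that is uniform in time. Theorem 2 shows sharpness over the class of systems, and does not say that every system fails with a shallow barrier. For $j\ge2$ it establishes contact with the boundary, where the policy is undefined, but not a crossing. For unmatched uncertainty, we have not determined the exact threshold for the specific laws (18). When $j=1$, they can fail for $a<1$, and they cannot reach the boundary for $a\ge2r-2$ while the estimate stays in $\Theta$. Input bounds, several constraints and zero dynamics also remain open.

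## Appendix

**Proof of Lemma 1.** Put $h=t-s\neq0$ and $E=\mathrm{diag}(1,h,\dots,h^{r-1})$. Then $E\Phi(t,s)E^{-1}$ is the time-one transition matrix of $S+hENE^{-1}$. Since $N$ is lower triangular, $hENE^{-1}=O(|h|)$. Hence $E\Phi E^{-1}=e^S+O(|h|)$, which is the first estimate. The second follows from $\Phi=I+O(|h|)$. ∎

**Proof of Lemma 2.** Solve backward from $\xi(1)=0$ with $v=\phi^{(r)}+p$, where $p$ is a polynomial of degree less than $r$. When $n=0$, the map $p\mapsto\xi(0)-\xi^0(0)$ is a linear isomorphism, since it records the first $r$ moments of $p$. For general $n$, the map is continuous and differs from this isomorphism by $O(\epsilon)$ on the unit ball. Brouwer's theorem gives $p=O(\epsilon)$ with the prescribed $\xi(0)$.

Along this solution, $n=N(s)\xi$ with $N$ lower triangular and $N=O(\epsilon)$. Lemma 1 gives $\xi_i=O((1-s)^{r-i+1})$, so $n_i=O(\epsilon(1-s)^{r-i+1})$. The difference $\xi-\xi^0$ solves the pure integrator chain forced by $n+e_rp$. Integrating from $s=1$ gives the first estimate.

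If $\xi(0)=\xi^0(0)=e_r$, Lemma 1 gives $n_i=O(\epsilon s^{r-i})$. Integrating from $s=0$ gives the second. ∎
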